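# Policy Learning with New Treatments and Unrestricted Heterogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision maker may assign treatments that an experiment did not pilot. She bounds their effects by shape restrictions and assumes nothing about how response varies with covariates. For every policy class of VC dimension $V$ and every atomless covariate distribution, I determine minimax excess regret up to $O(\sqrt{V/N})$. It is the value of an explicit zero-sum game, and it is attained by a rule that estimates no conditional mean. This value can be positive, so in general the lowest possible maximum regret can be matched only up to a factor. For restrictions on differences in response, I show that the best factor across utilities and policy classes is the reciprocal of a geometric constant, which measures how far inside the identified intervals a linear forecast can stay. The factor is $2$ under monotonicity, $n+1$ under a Lipschitz bound with $n$ equally spaced new treatments between piloted ones, and infinite under convexity. The failure under convexity occurs in the design of a pricing experiment in rural Kenya.

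## 1 Introduction

Choosing a good policy from a randomized experiment does not require learning how treatment effects vary across people. Kitagawa and Tetenov (2018) show that empirical welfare maximization comes within $O(\sqrt{V/N})$ of the best policy in a class of VC dimension $V$, however irregular those effects are.

Higbee (2025) extends policy learning to treatments that the experiment never tried. Shape restrictions partially identify their effects, and the benchmark becomes $R_P^*$, the lowest maximum regret available to someone who knows the identified set. His rule approaches $R_P^*$ as fast as a first-stage estimate approaches the conditional mean response. Such an estimate rests on smoothness, sparsity or functional form, and randomization supplies none of these. This paper determines what the experiment and the shape restriction deliver on their own.

The first result covers any guarantee that bounds one average loss of the chosen policy by another average loss of the best policy. Theorem 4.1 gives a number $\Delta$ such that, with atomless covariates, every rule misses the guarantee by at least $\Delta$ in the worst case, at every sample size. One rule misses it by at most $\Delta+K\sqrt{V/N}$. A guarantee that is uniformly attainable at all is therefore attainable at the parametric rate.

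The second result, Theorem 4.3, finds the smallest $\lambda$ for which maximum regret $\lambda R_P^*+o(1)$ can be guaranteed across utilities and policy classes. When new treatments lie between piloted ones, the answer is as follows.

| Restriction on response | Best factor |
|---|---|
| Point-identifies the new treatments | $1$ |
| Monotone, any number of new treatments | $2$ |
| Lipschitz, $n$ equally spaced new treatments in the longest gap | $n+1$ |
| Convex, some new treatment has two piloted ones on each side | $\infty$ |

A stronger restriction lowers the benchmark, and the table shows that this gain may be statistically out of reach.

Under monotonicity, robustness does not require giving up a good first stage. Theorem 4.4 gives a deterministic rule whose excess maximum regret is at most the *smaller* of $R_P^*$ and a multiple of the first-stage error, plus $K\sqrt{V/N}$.

### 1.1 Related literature

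The decision problem is from Higbee (2025), and Manski (2025) studies a population version. D'Adamo (2023), Ben-Michael (2025) and Zhang, Luo and He (2026) use orthogonal scores to weaken first-stage requirements under partial identification, but they still need first stages that converge. Kallus and Zhou (2021) avoid outcome regressions in a sensitivity model for confounding. Ji, Lei and Spector (2023) use duality to obtain bounds that remain valid under any first stage. To my knowledge, the best regret guarantee available without a first stage has not been characterized.

My lower bound hides types in small cells of the covariate space. The device appears in Vovk, Gammerman and Shafer (2005) and in Barber (2020), who finds the limits of distribution-free confidence intervals for binary regression. Stoye (2009) obtains a related impossibility for unrestricted policies. The value $\Delta$ uses concave envelopes, as in Aumann and Maschler (1995).

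The upper bound adapts the approachability of Blackwell (1956), through the reduction of Abernethy, Bartlett and Hazan (2011). Its closest antecedents treat finite games with partial monitoring (Rustichini 1999; Mannor, Perchet and Stoltz 2011). Here covariates are arbitrary and the bound depends on the policies only through $V$. I use chaining of experts (Cesa-Bianchi and Lugosi 1999) to avoid a logarithm.

Sharp approximation factors have been studied in density estimation (Bousquet, Kane and Moran 2019). The rule of Theorem 4.4 resembles the minimum distance method of Yatracos (1985). A computational factor of two for interval minimax regret is due to Kasperski and Zieliński (2006).

Section 2 sets up the problem, Section 3 constructs the rules, and Section 4 gives their guarantees. Section 5 treats the pricing application. Longer proofs are in the appendices.

## 2 Population decision problem

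### 2.1 General framework

There are treatments $d_1<\dots<d_J$, which I refer to by index, and $J_0$ of them are piloted. The matrix $F$ selects the piloted coordinates of a vector in $\mathbb R^J$. Write
$$m_P(x)=\big(E_P[Y(d_j)\mid X=x]\big)_{j\le J},\qquad \mu_P(x)=Fm_P(x).$$
Mean utility is $v_j(x,m)=b_j(x)m_j-c_j(x)$, where $b$ and $c$ are known and bounded.

**Assumption 2.1.** The shape restriction is $\mathcal S=\{m:Sm\le r\}$. The only solution of $Sz\le0$, $Fz=0$ is $z=0$. For a known outcome range $\mathcal Y=[\underline y,\overline y]$, the set $\Theta=\{m\in\mathcal S:Fm\in\mathcal Y^{J_0}\}$ is nonempty.

Thus $\Theta$ and the identified sets $\mathcal M(\mu)=\{m\in\mathcal S:Fm=\mu\}$ are polytopes.

**Assumption 2.2.** The data are $N\ge2$ i.i.d. copies of $(X,D,Y)$, with $Y=Y(D)$. Given $X$, treatment is independent of potential outcomes, and piloted treatment $j$ has known probability $p_j(X)\ge\underline p>0$. Piloted outcomes lie in $\mathcal Y$, and $m_P(X)\in\mathcal S$ almost surely.

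Let $\mathcal P(P_X)$ contain all such distributions with covariate law $P_X$.

**Assumption 2.3.** The policy class $\Pi$ is countable. For each $j$, the sets $\{x:\pi(x)=j\}$, $\pi\in\Pi$, have VC dimension at most $V$, where $V\ge1$.

Countability only serves to ensure measurability. A *rule* maps the data, and possibly independent randomness, to a policy $\hat\pi\in\Pi$. Define
$$\gamma_j(x,m)=\max_kv_k(x,m)-v_j(x,m),$$
$$\Gamma_{jk}(x,\mu)=\max_{m\in\mathcal M(\mu)}\{v_k(x,m)-v_j(x,m)\},\qquad \Gamma_j=\max_k\Gamma_{jk}.$$
Actual regret, maximum regret and the benchmark of Higbee (2025) are
$$R_P(\pi)=E\,\gamma_{\pi(X)}(X,m_P(X)),\qquad \overline R_P(\pi)=E\,\Gamma_{\pi(X)}(X,\mu_P(X)),\qquad R^*_P=\inf_{\pi\in\Pi}\overline R_P(\pi).$$
The definitions give $R_P\le\overline R_P$ and
$$\Gamma_{jk}\le\Gamma_j\le\Gamma_k+\Gamma_{jk}.\tag{1}$$
I also regard $\Gamma_j$ and $\Gamma_{jk}$ as functions of $m$ through $\mu=Fm$. By Hoffman's bound (Appendix A.1), they are Lipschitz uniformly in $x$.

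### 2.2 Hidden heterogeneity

A *guarantee* is a pair $(A,B)$ of families of measurable functions $A_j(x,m)$, $B_j(x,m)$. They are bounded in absolute value by a constant $H$ and are $H$-Lipschitz in $m\in\Theta$. Put $A_P(\pi)=E\,A_{\pi(X)}(X,m_P(X))$ and define $B_P$ likewise. The *excess* of a rule is
$$\mathcal E_P(\hat\pi)=E_P[A_P(\hat\pi)]-\inf_{\pi\in\Pi}B_P(\pi).$$

The pair $(\Gamma,\Gamma)$ gives Higbee's criterion. The pair $(\Gamma,\lambda\Gamma)$ allows a factor $\lambda$, and $(\gamma,\lambda\Gamma)$ judges the rule by its actual regret. Maximin welfare is also covered. I call the factor $\lambda$ *attainable* if some sequence of rules has $\limsup_N\sup_{P\in\mathcal P(P_X)}\mathcal E_P\le0$ for $(\Gamma,\lambda\Gamma)$.

Throughout, $K$ denotes constants that depend only on $S,r,F,\mathcal Y,\underline p,H$ and the bound on $b,c$. They do not depend on $N$, $V$, $\Pi$ or $P$.

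A sample reveals averages of $\mu_P$ over regions of the covariate space. It need not reveal the distribution of response types behind an average. Let $\mathcal N$ be the set of tuples $(\nu_1,\dots,\nu_J)$ of finitely supported distributions on $\Theta$ under which $Fm$ has a common mean. Write $\nu f=\int f\,d\nu$. For probability vectors $q,w\in\mathbb R^J$, define
$$h(x,q,w)=\sup_{\nu\in\mathcal N}\ \sum_kw_k\,\nu_k\Big[\sum_jq_jA_j(x,\cdot)-B_k(x,\cdot)\Big].\tag{2}$$
Here the decision maker assigns treatments with probabilities $q$, and a rival policy assigns them with probabilities $w$. Nature places the types $\nu_k$ wherever the rival chooses $k$. Because the means agree, the data do not reveal the rival.

A *lottery* $Q$ is a finitely supported distribution on $\Pi$, and $Q(x)$ is its vector of assignment probabilities at $x$. The value of the game is
$$\Delta(\Pi,P_X)=\sup_W\inf_Q\ E\,h\big(X,Q(X),W(X)\big),\tag{3}$$
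where $Q$ and $W$ range over lotteries.

**Example 2.4.** Prices $0$ and $2$ are piloted and price $1$ is new; subscripts here denote prices. Demand is decreasing and utility is revenue. At piloted takeup $(s,t)$, we have $\Gamma_1=t$ and $\Gamma_2=(s-2t)_+$. Let $\nu_2$ have takeup $(1,\tfrac12)$, and let $\nu_1$ mix $(1,0)$ and $(1,1)$ equally. Then $\nu_2\Gamma_2=0$ and $\nu_2\Gamma_1=\nu_1\Gamma_1=\nu_1\Gamma_2=\tfrac12$. For the guarantee $(\Gamma,\lambda\Gamma)$ and weights $w_1=1/n$, $w_2=1-1/n$,
$$h(w,w)\ge\frac{2-1/n-\lambda}{2n}.$$
Suppose exactly one of $n$ equal districts is to receive price $1$, and the rest price $2$. By Theorem 4.1 and Corollary 4.2 below, no factor under $2-1/n$ is attainable.

### 2.3 The depth of a shape restriction

A *contrast* is a linear function $a'm$ in which $a$ has at most two nonzero entries. Let $[L_a(\mu),U_a(\mu)]$ be its range over $\mathcal M(\mu)$.

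The *depth* $\theta$ of the restriction is the supremum of those $t\in[0,\tfrac12]$ for which every contrast has an affine forecast $\varphi_a$ satisfying
$$L_a+t(U_a-L_a)\le\varphi_a\le U_a-t(U_a-L_a)\quad\text{on }F\mathcal S.\tag{4}$$
Set $\theta=0$ if there is no such $t$. Depth depends only on the restriction and on which treatments were piloted.

**Proposition 2.5.** *Suppose $d_1$ and $d_J$ are piloted and some treatment is new. Call the interval between consecutive piloted treatments a gap.*

*(a) Under monotonicity, every $L_a$ and $U_a$ is affine, and $\theta=\tfrac12$.*

*(b) Under a Lipschitz bound $|m_{j+1}-m_j|\le\Lambda(d_{j+1}-d_j)$ with $\Lambda>0$, $\theta$ is the smallest ratio of a step $d_{j+1}-d_j$ to the length of the gap containing it.*

*(c) Suppose some new treatment has two piloted treatments on each side. If response is restricted to be convex, or convex and decreasing, then $\theta=0$.*

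## 3 Estimation

Let $Z\in\mathbb R^{J_0}$ have coordinates $Y\mathbf 1[D=d_j]/p_j(X)$. It is bounded and $E[Z\mid X]=\mu_P(X)$, so affine functions of $\mu_P(X)$ can be estimated without bias. The first lemma shows that affine functions suffice.

**Lemma 3.1.** *There are affine functions $\ell_k(\,\cdot\,;x,q,w)$ on $\mathbb R^{J_0}$, whose coefficients are measurable in $(x,q,w)$ and bounded by $K$, such that for all $m\in\Theta$,*
$$\ell_k(Fm;x,q,w)\ge\sum_jq_jA_j(x,m)-B_k(x,m)\quad\text{for every }k,\tag{5}$$
$$\sum_kw_k\,\ell_k(Fm;x,q,w)\le h(x,q,w).\tag{6}$$

These scores need not be continuous in $(q,w)$, which obstructs a uniform law of large numbers for them. I therefore use the observations one at a time. Let $n=\lfloor N/2\rfloor$. Keep only the covariates $\tilde X_1,\dots,\tilde X_n$ from the first half of the sample, and index the second half by $t=1,\dots,n$.

**Lemma 3.2.** *Suppose that in round $t$ a learner chooses a lottery $W_t$ using the $\tilde X_i$ and earlier rounds. She then sees a fresh draw $X_t$ from $P_X$ and a vector $g_t\in[-M,M]^J$, which may depend on $X_t$ and the past. She has a strategy, not depending on $P_X$, such that for every $\pi\in\Pi$,*
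$$E\sum_{t=1}^n\big[g_{t,\pi(X_t)}-W_t(X_t)'g_t\big]\le KM\sqrt{Vn}.$$

**The general rule.** For $t=1,\dots,n$:

1. Obtain the rival lottery $W_t$ from Lemma 3.2.
2. Choose a lottery $Q_t$ that minimizes $\frac1n\sum_ih(\tilde X_i,Q(\tilde X_i),W_t(\tilde X_i))$.
3. Set $g_{t,k}=\ell_k(Z_t;X_t,Q_t(X_t),W_t(X_t))$ for each $k$.

Finally, draw $\hat\pi$ from $\frac1n\sum_tQ_t$. The minimum in step 2 exists because $\Pi$ induces finitely many assignments on the sample. I make no claim that this rule is fast to compute.

**A rule for affine bounds.** A deterministic rule is available when every $\Gamma_{jk}(x,\cdot)$ is affine, as it is under monotonicity. Extend these functions to $\mathbb R^{J_0}$ by first projecting onto the affine hull of $F\Theta$.

Let $\hat\mu$ be any estimate with values in $F\Theta$, computed from an independent sample. For a policy $\pi$, let $\pi^+(x)$ be the first $k$ that maximizes $\Gamma_{\pi(x)k}(x,\hat\mu(x))$. Set
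$$\hat\pi\in\arg\min_{\pi\in\Pi}\ \max_{\pi'\in\Pi\cup\{\pi^+\}}\ \frac1N\sum_{i=1}^N\Gamma_{\pi(X_i)\pi'(X_i)}(X_i,Z_i).\tag{7}$$
The first stage only nominates one additional rival. Every comparison is evaluated without bias.

## 4 Regret guarantees

Assumptions 2.1–2.3 are maintained.

**Theorem 4.1.** *Fix a guarantee $(A,B)$.*

*(a) The general rule satisfies $\mathcal E_P(\hat\pi)\le\Delta(\Pi,P_X)+K\sqrt{V/N}$ for every $P$.*

*(b) Suppose the covariate space splits into finitely many cells of probability at most $\tau$. Then every rule satisfies*
$$\sup_{P\in\mathcal P(P_X)}\mathcal E_P(\hat\pi)\ge\Delta(\Pi,P_X)-2HN(N+1)\tau.$$

*In particular, for atomless $P_X$ and every $N\ge2$,*
$$\Delta(\Pi,P_X)\ \le\ \inf_{\hat\pi}\sup_{P\in\mathcal P(P_X)}\mathcal E_P(\hat\pi)\ \le\ \Delta(\Pi,P_X)+K\sqrt{V/N}.$$

Part (b) also matters for discrete covariates, since $p$ independent fair binary covariates give $\tau=2^{-p}$. The order of the remainder in (a) cannot be improved in general. With no new treatments, the guarantee $(\Gamma,\Gamma)$ has $\Delta=0$ and the lower bound of Kitagawa and Tetenov (2018) applies.

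I prove (a) here from the lemmas and defer (b) to Appendix A.4. Let $E_t$ condition on everything before round $t$, and extend $A_P$ linearly to lotteries. The coefficients of the scores depend only on the past and $X_t$, so $Z_t$ may be replaced by $\mu_P(X_t)$ under $E_t$. For any $\pi\in\Pi$, (5) and then (6) give
$$
\begin{aligned}
A_P(Q_t)-B_P(\pi)&\le E_t\,g_{t,\pi(X_t)}\\
&\le E_t\big[g_{t,\pi(X_t)}-W_t(X_t)'g_t\big]+E_t\,h\big(X_t,Q_t(X_t),W_t(X_t)\big).
\end{aligned}
$$
Let $\xi$ be the largest absolute difference, over $Q$ and $W$, between the first-half sample mean and the population mean of $h(X,Q(X),W(X))$. By step 2, the last term is at most $\Delta+2\xi$.

The function $h$ is bounded by $2H$ and is $2H$-Lipschitz in $(q,w)$ for the $\ell^1$ norm. Lemma A.1 therefore gives $E\xi\le K\sqrt{V/n}$. Averaging over $t$, taking expectations and applying Lemma 3.2 proves (a).

The worst case over policy classes has a simple form.

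**Corollary 4.2.** *Let $P_X$ be atomless, and suppose that $A$, $B$ and utility do not depend on $x$.*

*(a) The supremum of $\Delta(\Pi,P_X)$ over VC classes is $\max_wh(w,w)$. If $nw$ has integer entries, then $\Delta\ge h(w,w)$ for the class of all policies that assign treatment $j$ to exactly $nw_j$ of $n$ given equally likely cells.*

*(b) The factor $1$ is attainable for every VC class if and only if every difference $\Gamma_j-\Gamma_k$ is affine on $F\Theta$.*

*Proof.* (a) Taking $Q=W$ in (3) gives the upper bound. For the stated class, the uniform lottery has $W(x)=w$, and every lottery has $EQ(X)=w$. Since $h$ is convex in $q$, Jensen's inequality gives $\Delta\ge h(w,w)$. Rational vectors $w$ are dense and $h$ is continuous.

(b) For $(\Gamma,\Gamma)$ and $q=w$, the objective in (2) equals
$$\sum_{j<k}w_jw_k\,(\nu_k-\nu_j)(\Gamma_j-\Gamma_k).\tag{8}$$
This vanishes when the differences are affine. Otherwise some $\Gamma_j-\Gamma_k$ has different integrals under a two-point law and under the point mass at its mean. Use these as $\nu_j$ and $\nu_k$, in the order that makes (8) positive at $w_j=w_k=\frac12$. Part (a) and Theorem 4.1 finish the proof. ∎

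Part (b) says exactly when Higbee's benchmark can be reached without a first-stage assumption. The next theorem says how close one can get otherwise. The condition $S\mathbf 1=0$ means that the restriction concerns differences in response. It holds in all three cases of Proposition 2.5.

**Theorem 4.3.** *(a) If $\theta>0$, then for every utility, outcome range and policy class, the general rule for $(\Gamma,\Gamma/\theta)$ satisfies*
$$E_P[\overline R_P(\hat\pi)]\le\frac{R_P^*}{\theta}+K\sqrt{V/N}\quad\text{for all }P.$$
*If every identified set is a point, the same holds with $1$ in place of $\theta$.*

*(b) Suppose $S\mathbf 1=0$, some identified set is not a point, and $P_X$ is atomless. Let $1\le\lambda<1/\theta$, with $1/0=\infty$. Then there are an outcome range, a utility free of $x$, a finite class with $V=1$, and $\delta>0$ such that, for every $N$ and every rule,*
$$\sup_{P\in\mathcal P(P_X)}\big\{E_P[R_P(\hat\pi)]-\lambda R_P^*\big\}\ge\delta.$$

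The upper bound concerns maximum regret, while the lower bound concerns actual regret and allows randomized rules. The factor $1/\theta$ is thus exact under both criteria. Since $\theta\le\frac12$, no restriction on differences has a best factor strictly between $1$ and $2$. Proposition 2.5 now gives the table in the introduction. A particular utility and class may admit a smaller factor, which Theorem 4.1 determines.

**Theorem 4.4.** *Suppose every $\Gamma_{jk}(x,\cdot)$ is affine, and let $e_P=E\|\hat\mu(X)-\mu_P(X)\|$. For all $P$, the rule (7) satisfies*
$$E_P[\overline R_P(\hat\pi)]\le R_P^*+\min\{R_P^*,\,Ke_P\}+K\sqrt{V/N}.$$

*Proof.* Condition on $\hat\mu$, and let
$$T(\pi)=\sup_{\pi'\in\Pi\cup\{\pi^+\}}E\,\Gamma_{\pi(X)\pi'(X)}(X,\mu_P(X)).$$
The averages in (7) are unbiased. Apply Lemma A.1 to $\sum_{j,k}q_jw_k\Gamma_{jk}(x,z)$, and to the analogous function of $q$ alone for the rival $\pi^+$. It shows that the objective in (7) is uniformly within $K\sqrt{V/N}$ of $T$ in expectation. Since $T\le\overline R_P$ by (1),
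$$E\,T(\hat\pi)\le R_P^*+K\sqrt{V/N}.\tag{9}$$
The second inequality in (1), applied to rivals in $\Pi$, gives $\overline R_P(\pi)\le T(\pi)+R_P^*$.

The rival $\pi^+$ attains $\Gamma_{\pi(x)}$ at $\hat\mu(x)$. Lipschitz continuity then gives $\overline R_P(\pi)\le T(\pi)+K\int\|\hat\mu-\mu_P\|\,dP_X$. Combine each of these two bounds with (9) and average over $\hat\mu$. ∎

## 5 Application to rural electrification

Higbee (2025) studies prices for grid connections in Kenya. In thousands of shillings, the piloted prices are $\{0,15,25,35\}$ and the available ones are $\{0,2.5,\dots,35\}$. Takeup is binary, baseline utility is $d\cdot y$, and demand is decreasing, convex and between $0$ and $1$. I treat income as continuous, so that $P_X$ is atomless. Let $\Pi$ be any class containing the constant prices $22.5$ and $25$, as his eligibility score class does.

**Proposition 5.1.** *For a rule $\hat\pi$, let*
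$$\delta_N=\sup\{E_P[R_P(\hat\pi)]:P\in\mathcal P(P_X),\ R_P^*=0\}.$$
*For each $\varepsilon\in(0,\frac1{20}]$ there is a population $P_\varepsilon$, whose demand does not vary with covariates, such that $R^*_{P_\varepsilon}\le\varepsilon$ and, for every $N$ and every rule,*
$$E_{P_\varepsilon}[R_{P_\varepsilon}(\hat\pi)]\ge\Big(1-\frac{\delta_N}{\varepsilon}\Big)\Big(\frac3{32}-\varepsilon\Big).$$

*Proof.* Let $m^0(d)=(47.5-20\varepsilon-d)/50$, and define three admissible demand curves:
$$m^1=m^0+\frac{(15-d)_+}{300},\qquad m^2=m^0+\frac{(d-25)_+}{300},\qquad m^3=m^0+\frac{|d-20|-5}{600}.$$
At the piloted prices, $m^3=(m^1+m^2)/2$.

Under $m^0$, revenue at $22.5$ exceeds revenue at $d$ by $(22.5-d)(25-20\varepsilon-d)/50$. Passing to $m^1$ reduces this margin by at most $(22.5-d)/20$ for $d\le20$. Passing to $m^2$ reduces it by $d(d-25)/300\le(d-22.5)(d-25)/50$ for $d\ge27.5$. No other margin changes. Hence, under both $m^1$ and $m^2$, the price $22.5$ beats every other price by at least $\varepsilon$, and it beats $25$ by exactly $\varepsilon$.

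Each of $m^1$ and $m^2$ is linear between piloted prices, so it is the upper envelope of its own identified set. Demand at $22.5$ is point identified for both, because $m^1$ is collinear at $15,25,35$ and $m^2$ is collinear at $0,15,25$. Any population made of these two types therefore has $R_P^*=0$.

Let $P_\varepsilon$ have demand $m^3$ everywhere. Its upper envelope is $(m^1+m^2)/2$, so the price $25$ has maximum regret $\varepsilon$. The price $22.5$ has actual regret at least $22.5\cdot2.5/600-\varepsilon=3/32-\varepsilon$.

In populations made of $m^1$ and $m^2$, the expected share not assigned $22.5$ is at most $\delta_N/\varepsilon$. Apply Lemma A.2 to the equal mixture of these types and let $\tau\to0$. The same bound on this share then holds under $P_\varepsilon$, which proves the claim. ∎

Any rule with $\delta_N\to0$ thus loses about 94 shillings per household in populations whose benchmark is arbitrarily close to zero. No factor is attainable. Nor is any uniform bound $\psi(R_P^*)+o(1)$ with $\psi$ continuous at zero and $\psi(0)=0$.

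This does not contradict Higbee's estimates, since smoothness in two covariates may well be credible. It shows that any guarantee of this form depends on such an assumption.

A weaker guarantee needs none. Run (7) with the bounds implied by monotonicity alone, and let $R_P^{*,\mathrm{mon}}$ be the corresponding benchmark. Those pairwise bounds are at least as large as the ones that also use convexity. By (1), maximum regret under convexity therefore satisfies $\overline R_P(\pi)\le R_P^*+T(\pi)$, and (9) gives
$$E_P[\overline R_P(\hat\pi)]\le R_P^*+R_P^{*,\mathrm{mon}}+K\sqrt{V/N}.$$

## 6 Conclusion

Shape restrictions are usually compared by the width of the bounds they produce. When heterogeneity is unrestricted, it also matters whether a linear forecast stays well inside those bounds. Monotonicity allows a factor of two however many treatments are added. Lipschitz bounds cost more as the treatment grid is refined, and convexity can allow no finite factor.

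The analysis takes assignment probabilities as known and does not track the dependence of $K$ on $J$. Efficient computation of the general rule remains open.

## A Proof of Theorem 4.1

### A.1 Intermediate results

Besides standard convex analysis, I rely on three known results.

- **Hoffman (1952).** For each matrix $C$ there is a constant $\kappa_C$ with the following property. Whenever $\{z:Cz\le c\}$ is nonempty, every $z_0$ lies within $\kappa_C\|(Cz_0-c)_+\|$ of it.
- **Haussler (1995).** Under any probability measure, a class of sets of VC dimension $V$ has a $\delta$-cover in symmetric difference of size at most $e(V+1)(2e/\delta)^V$. By Dudley's entropy integral, its Rademacher average on $n$ points is at most a universal multiple of $\sqrt{V/n}$.
- **Maurer (2016).** Let $s$ range over a countable set, and suppose $\psi_i(s)-\psi_i(s')\le\|\phi_i(s)-\phi_i(s')\|_2$ for all $i,s,s'$. With independent Rademacher signs,
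$$E\sup_s\sum_i\epsilon_i\psi_i(s)\le\sqrt2\,E\sup_s\sum_{i,k}\epsilon_{ik}\phi_i(s)_k.$$

**Lemma A.1.** *Let $O_1,\dots,O_n$ be i.i.d., with $X_i$ a component of $O_i$. Let $f(o,q,w)$ be bounded by $\Lambda$ and $\Lambda$-Lipschitz in $(q,w)$. Then*
$$E\sup_{Q,W}\Big|\frac1n\sum_if(O_i,Q(X_i),W(X_i))-Ef(O,Q(X),W(X))\Big|\le K\Lambda\sqrt{V/n}.$$

*Proof.* It suffices to consider lotteries with rational weights. Write $G(s)$ for the centered average at $s=(Q,W)$, and fix $s_0$. Then
$$\sup_s|G(s)|\le|G(s_0)|+\sup_s\{G(s)-G(s_0)\}+\sup_s\{G(s_0)-G(s)\},$$
where $EG(s_0)=0$ and $E|G(s_0)|\le\Lambda/\sqrt n$. Symmetrization and Maurer's inequality bound each of $E\sup G$ and $E\sup(-G)$ by
$$K\Lambda\sum_jE\sup_Q\frac1n\sum_i\epsilon_iQ_j(X_i).$$
Each supremum is linear in $Q$, so it equals the supremum over single policies. Haussler's bound applies. ∎

Call a kernel $\nu(\cdot\mid x)$ on $\Theta$ *simple* if, as a measurable function of $x$, it takes finitely many values, each of finite support.

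**Lemma A.2.** *Let $\nu$ be simple, put $\bar\mu(x)=\int Fm\,d\nu(m\mid x)$, and take cells of probability at most $\tau$. Let $X_0\sim P_X$ be a fresh draw. There is a prior on $\mathcal P(P_X)$, with $m_P(x)$ always in the support of $\nu(\cdot\mid x)$, under which the law of $(\text{sample},X_0,m_P(X_0))$ is within total variation distance $N(N+1)\tau/2$ of the following law:*

- *The sample is i.i.d., with outcomes in $\{\underline y,\overline y\}$ and piloted means $\bar\mu$.*
- *Independently, $X_0\sim P_X$ and its type is drawn from $\nu(\cdot\mid X_0)$.*

*Proof.* Choose a measurable map $\mathsf m$ such that $\mathsf m(x,U)\sim\nu(\cdot\mid x)$ for uniform $U$. Draw an independent uniform $U_c$ for each cell $c$, and set $m_P(x)=\mathsf m(x,U_c)$ on $c$. Let piloted outcomes take values in $\{\underline y,\overline y\}$ with these means. Give the other outcomes any laws with the required means.

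The probability that two of $X_0,\dots,X_N$ share a cell is at most $N(N+1)\tau/2$. Given covariates in distinct cells, the types are independent with laws $\nu(\cdot\mid X_i)$. A mixture of laws on $\{\underline y,\overline y\}$ is determined by its mean. The two conditional laws therefore coincide outside the collision event. ∎

### A.2 Proof of Lemma 3.1

Fix $(x,q,w)$. Put $f_k=\sum_jq_jA_j(x,\cdot)-B_k(x,\cdot)$, and for $\mu\in F\Theta$ let
$$G_k(\mu)=\max\Big\{\nu f_k:\int Fm\,d\nu=\mu\Big\}.$$
Apply Carathéodory's theorem to the compact set $\{(Fm,f_k(m)):m\in\Theta\}$. It shows that the maximum is attained by a law $\sum_{i\le J_0+2}\alpha_i\delta_{m^i}$. Each $G_k$ is concave, and $h=\sup_\mu\sum_kw_kG_k(\mu)$.

*The envelopes are uniformly Lipschitz.* Write $\Theta=\{m:Cm\le c\}$. For $\mu'\in F\Theta$, consider the system
$$Cz^i\le\alpha_ic\quad(i\le J_0+2),\qquad F\sum_iz^i=\mu'.$$
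It is feasible: take $z^i=\alpha_im'$ for any $m'\in\Theta$ with $Fm'=\mu'$. Its matrix does not depend on $\alpha$. The point $(\alpha_im^i)_i$ violates only the equation, so Hoffman's bound gives a solution with $\sum_i\|z^i-\alpha_im^i\|\le K\|\mu-\mu'\|$.

If $\alpha_i=0$ then $z^i=0$, because $\Theta$ is bounded. The remaining points $z^i/\alpha_i$ lie in $\Theta$, and with weights $\alpha_i$ they have piloted mean $\mu'$. Since $f_k$ is $2H$-Lipschitz, $G_k(\mu')\ge G_k(\mu)-\kappa\|\mu-\mu'\|$ for a constant $\kappa$ that does not depend on $(x,q,w,k)$.

*The scores.* Extend $G_k$ to $\mathbb R^{J_0}$ by $z\mapsto\max_{\mu\in F\Theta}\{G_k(\mu)-\kappa\|z-\mu\|\}$. The extension is concave and $\kappa$-Lipschitz. Let $\mu^*$ maximize $\sum_kw_kG_k$ on $F\Theta$.

The optimality condition and the sum rule (Rockafellar 1970, Theorems 27.4 and 23.8) give supergradients $s_k$ of $G_k$ at $\mu^*$ such that $\sum_kw_ks_k'(\mu-\mu^*)\le0$ on $F\Theta$. Set
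$$\ell_k(z)=G_k(\mu^*)+s_k'(z-\mu^*).$$
Then $\ell_k(Fm)\ge G_k(Fm)\ge f_k(m)$, which is (5). The choice of the $s_k$ gives (6). Since $\|s_k\|\le\kappa$ and $|G_k(\mu^*)|\le2H$, the coefficients lie in a fixed compact set.

*Measurability.* For each number of atoms, the tuples in $\mathcal N$ form a subset of a Euclidean space on which the objective of (2) is continuous. Hence one countable set $\mathcal N_0\subset\mathcal N$ yields the supremum for all $(x,q,w)$, and $h$ is measurable.

The largest violation of (5) and (6) is then measurable in $(x,q,w)$ and continuous in the coefficients. The measurable maximum theorem (Aliprantis and Border 2006, Theorem 18.19) provides a measurable minimizer over the compact set. By the construction above, it has no violation. ∎

### A.3 Proof of Lemma 3.2

Let $\varepsilon=\sqrt{V/n}$. We may assume $\varepsilon<1$, since the claim is otherwise trivial. Put $\rho(\pi,\pi')=P_X(\pi\ne\pi')$, let $\hat\rho$ be its analog on the $\tilde X_i$, and let $\zeta=\sup|\rho-\hat\rho|$. Lemma A.1 with $f=1-q'w$ gives $E\zeta\le K\varepsilon$. For a policy or a lottery $W$, write $g_t(W)=W(X_t)'g_t$.

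*A tree of policies.* Let $\bar l=\lceil\log_2(1/\varepsilon)\rceil$. Choose nested sets $\Pi_0\subset\dots\subset\Pi_{\bar l}$, where $\Pi_l$ is maximal among subsets of $\Pi$ whose pairwise $\hat\rho$-distances exceed $2^{-l}$. Then $\Pi_0$ is a single policy and each $\Pi_l$ is a $2^{-l}$-net.

Cover each of the $J$ classes of level sets at radius $2^{-l}/(2J)$. Distinct members of $\Pi_l$ receive distinct tuples of centers, so $\log|\Pi_l|\le KVl$ for $l\ge1$.

Make $\Pi_l$ the nodes at level $l$, and join each node to a nearest node at level $l-1$. Every leaf below a node at level $l-1$ is within $\hat\rho$-distance $4\cdot2^{-l}$ of that node.

*The strategy.* Each node $u$ carries a lottery $W^u_t$. A leaf carries its own policy. A node at level $l-1$ averages the lotteries of its children $c$ with weights
$$\omega_t(c)\propto\exp\Big(\eta_l\sum_{s<t}g_s(W^c_s)\Big),\qquad \eta_l=\frac{2^{l/2}\varepsilon}{4M}.$$
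The learner plays the lottery at the root.

*One node.* Let $y_t(c)=g_t(W_t^c)-g_t(u)$, where $g_t(u)$ is the gain of the policy $u$ itself. This centering leaves the weights unchanged, and $\eta_l|y_t(c)|\le1$. Track the logarithm of the total weight and use $e^z\le1+z+z^2$ for $z\le1$. For every child $c$, this gives
$$\sum_t\big[g_t(W_t^c)-g_t(W_t^u)\big]\le\frac{\log|\Pi_l|}{\eta_l}+\eta_l\sum_t\sum_{c'}\omega_t(c')y_t(c')^2.$$
By Jensen's inequality, the inner sum is at most $4M^2$ times the $W_t^u$-probability of a leaf that disagrees with $u$ at $X_t$. Since $X_t$ is fresh, its conditional expectation is at most $4M^2(4\cdot2^{-l}+\zeta)$.

Now use $V=n\varepsilon^2$ and $E\zeta\le K\varepsilon\le2K2^{-l}$. For any $u$ and $c$ determined by the first half of the sample, the left side has expectation at most $KMn\varepsilon\,l\,2^{-l/2}$.

*Summing.* Given $\pi$, follow the path from the root to a leaf nearest to $\pi$. This path depends only on the first half of the sample. The differences telescope along it, and $\sum_ll\,2^{-l/2}<\infty$. Replacing the leaf by $\pi$ costs at most $2Mn(\varepsilon+E\zeta)$ in expectation. The total is at most $KMn\varepsilon=KM\sqrt{Vn}$. ∎

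### A.4 Proof of Theorem 4.1(b)

Fix a lottery $W$. A *profile* is a tuple $\nu=(\nu_k)_k$ of simple kernels that lies in $\mathcal N$ at every $x$. Profiles form a convex set. Define the bilinear function
$$\Phi(Q,\nu)=E\sum_kW_k(X)\int\Big[\sum_jQ_j(X)A_j(X,m)-B_k(X,m)\Big]d\nu_k(m\mid X).$$
Given $Q$, choose at each $x$ the best of the first $i$ elements of $\mathcal N_0$, and let $i\to\infty$. Dominated convergence gives $\sup_\nu\Phi(Q,\nu)=Eh(X,Q(X),W(X))$.

Let $\Pi'\subset\Pi$ be a finite $\delta$-net for $\rho$. The vectors $(\Phi(\pi,\nu))_{\pi\in\Pi'}$ form a bounded convex set. The finite-dimensional minimax theorem, applied to its closure, gives
$$\sup_\nu\min_{\pi\in\Pi'}\Phi(\pi,\nu)=\min_{Q\text{ on }\Pi'}\sup_\nu\Phi(Q,\nu)\ge\inf_QEh(X,Q(X),W(X)).$$
Also $|\Phi(\pi,\nu)-\Phi(\pi',\nu)|\le2H\rho(\pi,\pi')$. Letting $\delta\to0$ yields
$$\sup_\nu\inf_{\pi\in\Pi}\Phi(\pi,\nu)\ge\inf_QEh(X,Q(X),W(X)).\tag{10}$$

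Now fix a profile. Draw $\pi^\circ\sim W$, and then draw $P$ from the prior of Lemma A.2 for the kernel $\nu_{\pi^\circ(x)}(\cdot\mid x)$. Since $\inf_\pi B_P(\pi)\le B_P(\pi^\circ)$, the average excess of any rule is at least
$$E\big[A_{\hat\pi(X_0)}(X_0,m_P(X_0))-B_{\pi^\circ(X_0)}(X_0,m_P(X_0))\big].$$
The integrand lies in $[-2H,2H]$. Passing to the second law in Lemma A.2 therefore changes this expectation by at most $2HN(N+1)\tau$.

Under that law, the distribution of the sample depends only on the common mean $\bar\mu$. So $\hat\pi$ is independent of $\pi^\circ$, of $X_0$ and of the type at $X_0$. The expectation becomes $E\,\Phi(\hat\pi,\nu)\ge\inf_\pi\Phi(\pi,\nu)$. Take the supremum over $\nu$, use (10), and take the supremum over $W$.

For atomless $P_X$, $\tau$ can be made arbitrarily small, which gives the last claim of the theorem. ∎

## B Proofs of the results on depth

### B.1 Proof of Theorem 4.3(a)

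By Theorem 4.1(a) and the choice $Q=W$ in (3), it suffices to show $h(x,w,w)\le0$. Fix $x$, $\nu\in\mathcal N$ and $0<t<\theta$.

Up to a constant, $v_k-v_j$ is a contrast, and its identified interval is $[-\Gamma_{kj},\Gamma_{jk}]$. Its affine forecast has the same integral under $\nu_j$ and $\nu_k$. Hence (4) gives
$$\nu_k\big[t\Gamma_{jk}-(1-t)\Gamma_{kj}\big]\le\nu_j\big[(1-t)\Gamma_{jk}-t\Gamma_{kj}\big].$$
Rearranging and using the first inequality in (1),
$$t(\nu_k\Gamma_{jk}+\nu_j\Gamma_{kj})\le(1-t)(\nu_k\Gamma_k+\nu_j\Gamma_j).$$
Add $t(\nu_k\Gamma_k+\nu_j\Gamma_j)$ to both sides and use the second inequality in (1):
$$t(\nu_k\Gamma_j+\nu_j\Gamma_k)\le\nu_k\Gamma_k+\nu_j\Gamma_j.$$
Multiply by $w_jw_k$, sum over $j$ and $k$, and let $t\uparrow\theta$. This gives
$$\sum_{j,k}w_jw_k\,\nu_k\Gamma_j\le\frac1\theta\sum_kw_k\,\nu_k\Gamma_k,$$
as required.

If every identified set is a point, convexity of $\mathcal S$ makes that point an affine function of $\mu$. Then $\Gamma_j-\Gamma_k=v_k-v_j$ is affine, and (8) vanishes at every $x$. ∎

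### B.2 Proof of Theorem 4.3(b)

*Step 1: two laws with the same mean.* Put $t=1/\lambda>\theta$. I claim there are a contrast, with bounds $L$ and $U$, and finitely supported laws $\alpha,\beta$ on $F\mathcal S$ with equal means, such that
$$\beta\big[L+t(U-L)\big]>\alpha\big[U-t(U-L)\big].\tag{11}$$
If $t>\frac12$, take a contrast and a point at which $U>L$, and let $\alpha=\beta$ be the point mass there.

If $t\le\frac12$, take a contrast for which (4) has no solution. Suppose (11) fails for all $\alpha$ and $\beta$. Then the concave envelope of $L+t(U-L)$ lies below the convex envelope of $U-t(U-L)$, and both are finite on $F\mathcal S$. A finite concave function below a finite convex function on a convex subset of Euclidean space is separated from it by an affine function (Rockafellar 1970, Theorem 31.1). That function solves (4), a contradiction.

Let $a$ be supported on $\{j,k\}$ with $j\ne k$. Inequality (11) is strict and both sides are continuous in $a$, so we may assume $a'\mathbf 1\ne0$. Write
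$$s_\alpha=\alpha(U-L),\qquad s_\beta=\beta(U-L),\qquad c=\alpha U,\qquad \omega=\alpha U-\beta L.$$
Then (11) reads
$$s_\alpha+s_\beta>\lambda\omega.\tag{12}$$

*Step 2: the types.* Since $S\mathbf 1=0$, adding $z\mathbf 1$ to $m$ keeps it in $\mathcal S$ and shifts both $L$ and $U$ by $z\,a'\mathbf 1$. Define two laws of types.

- For $\nu_j$, draw $\mu\sim\alpha$ and choose $m\in\mathcal M(\mu)$ attaining $L$. Translate it so that $U=c$.
- For $\nu_k$, draw $\mu\sim\beta$ and choose $m\in\mathcal M(\mu)$ attaining $U$. Translate it so that $L$ equals the constant $\beta L$ plus an independent variable $\chi$.

If $\omega\le0$, let $\chi=0$. If $\omega>0$, let $\chi=\omega$ with probability $1-\varepsilon$ and $\chi=-\omega(1-\varepsilon)/\varepsilon$ with probability $\varepsilon$.

In both constructions the translations have mean zero, so $\nu_j$ and $\nu_k$ have the same piloted mean. Let all other entries of the tuple equal $\nu_j$. Choose $\mathcal Y$ wide enough that every atom lies in $\Theta$.

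*Step 3: the utility.* Set $v_k=a_km_k-c$ and $v_j=-a_jm_j$. Give the other treatments a constant utility below $\min_\Theta v_j$. Then $\Gamma_j=(U-c)_+$ and $\Gamma_k=(c-L)_+$, so
$$\nu_j\Gamma_j=0,\qquad \nu_k\Gamma_k=\omega_+,\qquad \nu_j\gamma_k=s_\alpha.$$
Moreover, $\nu_k\gamma_j=s_\beta-\omega$ if $\omega\le0$, and $\nu_k\gamma_j\ge(1-\varepsilon)s_\beta$ if $\omega>0$. By (12), with $\varepsilon$ chosen small enough in Step 2,
$$s:=\nu_j\gamma_k+\nu_k\gamma_j>\lambda\omega_+.$$

*Step 4: the class.* Take $w_k=1/n$ and $w_j=1-1/n$. For the guarantee $(\gamma,\lambda\Gamma)$, dropping nonnegative terms from (2) gives
$$h(w,w)\ge\frac1n\Big[\Big(1-\frac1n\Big)s-\lambda\omega_+\Big]=:\delta,$$
which is positive for large $n$. The class of Corollary 4.2(a) assigns $k$ to exactly one of $n$ cells and $j$ to the rest. It has $V=1$ and $\Delta\ge\delta$. Theorem 4.1(b) completes the proof. ∎

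### B.3 Proof of Proposition 2.5

(a) Take response to be decreasing. Consider a gap with piloted values $\mu_{\rm left}\ge\mu_{\rm right}$. Its feasible interior values are $\mu_{\rm right}\mathbf 1+(\mu_{\rm left}-\mu_{\rm right})z$, where $z$ ranges over decreasing sequences in $[0,1]$. Different gaps are constrained separately. So $L_a$ and $U_a$ are affine in $\mu$, and their midpoint solves (4) with $t=\frac12$.

(b) Within a gap, let $\sigma_i$ be the relative lengths of the steps. Rescale the slopes from $[-\Lambda,\Lambda]$ to $z_i\in[0,1]$. The data fix $s=\sum_i\sigma_iz_i$, which is affine in $\mu$. Let $\sigma\le\frac12$ be the smallest $\sigma_i$ over all gaps.

Linear interpolation $\bar m(\mu)$ sets $z_i=s$ in each gap. Any feasible $z$ satisfies $z_i\le s/\sigma$ and $1-z_i\le(1-s)/\sigma$. Hence $s-\frac{\sigma}{1-\sigma}(z_i-s)\in[0,1]$, which means that
$$m\in\mathcal M(\mu)\quad\Longrightarrow\quad\bar m-\frac\sigma{1-\sigma}(m-\bar m)\in\mathcal M(\mu).$$
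Apply this to the maximizer and the minimizer of a contrast. It shows that $\varphi_a=a'\bar m$ solves (4) with $t=\sigma$.

For the converse, take the increment over a step of relative length $\sigma$. Up to an affine rescaling, this contrast is $z_i$. It is point identified and equal to $s$ when $s\in\{0,1\}$. Every $\mu$ is a convex combination of points with $s=0$ and $s=1$, so the forecast must be $s$. For $0<s<\sigma$, the identified interval is $[0,s/\sigma]$, and (4) forces $t\le\sigma$.

(c) Let $t_1<t_2<d<t_3<t_4$, where $d$ is new and the $t_i$ are consecutive piloted treatments. Consider the contrast $m(d)$ and the decreasing convex curves $f_u(\cdot)=(u-\cdot)_+$.

The curve $f_{t_2}$ is collinear at $t_2,t_3,t_4$, so its piloted values force $m(d)=0$. The curve $f_{t_3}$ is collinear at $t_1,t_2,t_3$, so its piloted values force $m(d)=t_3-d$.

At the average of these two piloted vectors, any affine forecast satisfying (4) therefore equals $(t_3-d)/2$. This is the value of the chord, which is the upper bound. The curve $f_{(t_2+t_3)/2}$ has the same piloted values and is strictly smaller at $d$. So the identified interval is nondegenerate and the forecast sits at its endpoint. No $t>0$ satisfies (4). ∎
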